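# Computational Limits of the Reduced-Rank Matrix Integer-Valued Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**: The reduced-rank matrix integer-valued autoregressive (RRMINAR) model describes a series of $d\times d$ count matrices by two nonnegative coefficient matrices of ranks $k_1$ and $k_2$. Counting parameters suggests that $T$ observations determine the transition matrix with squared Frobenius error about $(k_1+k_2)d/T$. This paper studies the error attainable by efficient algorithms. We assume Poisson thinning and innovations, uniformly stable coefficients, innovation means bounded above and below, and $d\,\mathrm{polylog}(d)\le T\le d^{O(1)}$. We construct a polynomial-time estimator, needing neither the ranks nor an initial value, whose worst-case risk is at most
$$\min(k_1,d/\sqrt T)\cdot\min(k_2,d/\sqrt T)$$
up to logarithmic factors. For all ranks, we prove that no low-degree polynomial estimator improves this rate by a power of $d$. Under the hypergraphic planted clique conjecture, the same holds for every polynomial-time estimator when $T\ge d^2$, when one rank is bounded, or when $k_1k_2\le d/\sqrt T$. In particular, under the conjecture and for $T\ge d^2$, even ranks equal to one give efficient estimators no polynomial gain over the full-rank rate $d^2/T$, although exhaustive search attains $d/T$ up to logarithms.

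## 1 Introduction

Counts are often recorded in a table that changes over time, such as offences by type and district. Autoregressive models for counts are commonly built on the thinning operator of Steutel and van Harn (1979). Al-Osh and Alzaid (1987) treated a single series, and Latour (1997) treated vectors.

Stacking a $d\times d$ table into a vector leads to $d^4$ coefficients. For real-valued data, Chen, Xiao and Yang (2021) reduced this to $2d^2$ by taking the transition matrix to be a Kronecker product $\Phi=B\otimes A$. Xiao et al. (2022) further restricted the ranks of $A$ and $B$. The count versions are the matrix integer-valued autoregressive (MINAR) model of Xu, Yang and Zhu (2025) and the RRMINAR model of Cui, Guo and Wang (2025).

The rank constraint is meant for large tables. However, the theory of Cui, Guo and Wang concerns fixed dimension and a root-$T$ consistent initial value, and leaves global convergence and the theory of rank selection open. In the real-valued case, Fan, Zhang and Wang (2026) and Xu et al. (2026) obtain high-dimensional bounds for iterations started from a fit of the vectorized model. Fan, Zhang and Wang (Remark 3) suspect that the larger sample needed by this start reflects an intrinsic computational barrier.

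Such barriers have been studied for tensor models with independent noise (Zhang and Xia, 2018; Brennan and Bresler, 2020; Luo and Zhang, 2022). The closest work on paired data is Diakonikolas et al. (2023), on detecting association between two tensors. These results do not settle the count model. Its coefficients are nonnegative, its variances are tied to its means, and a series with $T<d^2$ contains fewer numbers than $\Phi$ has entries.

This paper asks how much an efficient estimator can gain from the rank constraint. Over the stable class of Definition 2.2, and for $d\,\mathrm{polylog}(d)\le T\le d^{O(1)}$, the answer is governed by
$$R=\min(k_1,h)\,\min(k_2,h),\qquad h=d/\sqrt T. \tag{1.1}$$
We attain $R$ in polynomial time, up to logarithms. We prove a matching lower bound, up to $d^{o(1)}$, for low-degree polynomial estimators and all ranks. Under the hypergraphic planted clique conjecture we extend it to all polynomial-time estimators when $T\ge d^2$, when one rank is bounded, or when $k_1k_2\le h$.

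A rank therefore enters the rate only while it is below $d/\sqrt T$. For unequal ranks, $R$ can also be polynomially smaller than both the trivial risk $k_1k_2$ and the full-rank rate $d^2/T$. Our estimator obtains this gain from the excess of the variance of the counts over their mean.

Section 2 gives the model and its properties. Section 3 describes the estimator, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

*Notation.* We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius norm, the spectral norm and the largest absolute row sum. The sum and the maximum of the absolute entries are $|\cdot|_1$ and $|\cdot|_{\max}$, and $\mathbf 1$ is the all-ones vector. Constants $c,c_0$ depend only on $K$ and $\rho$ of Definition 2.2, and $c$ may change between occurrences. Throughout, $d$ is large, $T\le d^K$ and $\ell=\lceil(\log d)^2\rceil$. A quantity is *negligible* if it is eventually smaller than every power of $1/d$.

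We write $a\lesssim b$ if $a\le(\log d)^cb$. For a random variable, $\xi\prec b$ means $\|\xi\|_{L^q}\le(q\log d)^cb$ for all $q\ge2$. This relation is preserved by products, square roots and maxima of polynomially many variables.

## 2 Matrix integer-valued autoregressive model

### 2.1 Definition and model

With Poisson counting series and Poisson innovations, the model of Cui, Guo and Wang (2025) has the following equivalent form.

**Definition 2.1.** Let $A,B,C$ be nonnegative $d\times d$ matrices. A sequence $\{X_t\}$ follows the MINAR(1) model if, given the past, the entries of $X_t$ are independent Poisson variables with mean matrix
$$\Lambda_t=AX_{t-1}B^\top+C.$$
Its transition matrix is $\Phi=B\otimes A$, and its residual is $\Delta_t=X_t-\Lambda_t$.

**Definition 2.2.** Fix $K\ge2$ and $\rho\in(0,1)$. For $1\le k_1,k_2\le d$, the class $\mathcal C(k_1,k_2)$ consists of the models with $\operatorname{rank}A\le k_1$, $\operatorname{rank}B\le k_2$, all entries of $C$ in $[1/K,K]$, and
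$$\max\{\|A^j\|_\infty,\|A^j\|_2,\|B^j\|_\infty,\|B^j\|_2\}\le K\rho^j,\qquad j\ge0.$$

The last condition is a version of the usual stationarity condition that is uniform in $d$. We observe $X_1,\dots,X_T$ from the stationary process, with $A,B,C$ unknown, and put
$$\operatorname{Risk}(\hat\Phi)=\sup_{\mathcal C(k_1,k_2)}\mathbb E\|\hat\Phi-\Phi\|_F^2 .$$

### 2.2 Model interpretation

The process is a branching system. Immigrants arrive at the rates $C$. An event in cell $(i',j')$ has a Poisson number of children in cell $(i,j)$ one step later, with mean $A_{ii'}B_{jj'}$. The stationary process is the sum of the independent families of all past immigrants.

The lower bounds use a simple subfamily. Choose disjoint sets of *source* and *target* rows, and do the same for columns. Let $A_{ii'}$ vanish unless $i$ is a target row and $i'$ a source row, and impose the analogous condition on $B$. Suppose that the row sums and spectral norms of $A$ and $B$ are at most $\rho/2$, and take $C=\mathbf 1\mathbf 1^\top-A\mathbf 1\mathbf 1^\top B^\top$. We call this a *one-way model*. It belongs to $\mathcal C(k_1,k_2)$ whenever its ranks are admissible.

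A target cell lies in a target row and a target column, and source cells are defined likewise. In a one-way model the counts outside the target cells are i.i.d. Poisson(1). Given these counts, the target counts are independent Poisson variables with means
$$1+\{A(X_{t-1}-\mathbf 1\mathbf 1^\top)B^\top\}_{ij}\ \ge\ 1/2. \tag{2.1}$$

### 2.3 Probabilistic properties

Let $\Gamma=\operatorname{Cov}(\operatorname{vec}X_t)$ and $\gamma=K^7/(1-\rho)^2$.

**Proposition 2.1.** *Uniformly over $\mathcal C(k_1,k_2)$:*

*(i) $|X_t|_{\max}\prec1$ and $|\Lambda_t|_{\max}\prec1$.*

*(ii) $K^{-1}I\preceq\Gamma\preceq\gamma I$.*

*(iii) The joint law of the pairs $(X_{j\ell-1},X_{j\ell})$, $1\le j\le T/\ell$, is at negligible total variation distance from that of i.i.d. stationary pairs.*

For two independent stationary pairs $(X_0,X_1)$ and $(X_0',X_1')$, put
$$Z=(X_0-X_0')/\sqrt2,\qquad Y=(X_1-X_1')/\sqrt2,\qquad \Xi=(\Delta_1-\Delta_1')/\sqrt2 .$$
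The intercept cancels, leaving
$$Y=AZB^\top+\Xi,\qquad \mathbb E(\Xi\mid X_0,X_0')=0,\qquad \operatorname{Cov}(\operatorname{vec}Z)=\Gamma. \tag{2.2}$$
The overdispersion of the columns is measured by
$$O=Z^\top Z-\operatorname{diag}\{(X_0+X_0')^\top\mathbf 1/2\}.$$

**Proposition 2.2.** *The matrix $\Omega=\mathbb EO$ equals $B\,\mathbb E(Z^\top A^\top AZ)B^\top$. Hence $\operatorname{rank}\Omega\le k_2$ and $\Omega\succeq K^{-1}\|A\|_F^2BB^\top$.*

## 3 Methodology

### 3.1 Rearranged coefficients

For $k\le d$, index the entries of $\Theta\in\mathbb R^{d^2\times dk}$ by $((i,i'),(j,j'))$, where $j\le k$ and $i,i',j'\le d$. Define the $d\times k$ matrix $\Theta[Z]$ by
$$\Theta[Z]_{ij}=\sum_{i',j'}\Theta_{(i,i'),(j,j')}Z_{i'j'} .$$
Then $\langle\Theta,Z\otimes M\rangle=\langle\Theta[Z],M\rangle$ for every $d\times k$ matrix $M$. This is the rearrangement of Van Loan and Pitsianis (1993).

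If $V\in\mathbb R^{d\times k}$ has orthonormal columns, (2.2) becomes a regression with a rank-one coefficient:
$$YV=\Theta^*[Z]+\Xi V,\qquad \Theta^*=\operatorname{vec}(A)\operatorname{vec}(V^\top B)^\top. \tag{3.1}$$

Put $\delta=1/(K\gamma)$ and $L=\lceil12/\delta^2\rceil$. Let $\operatorname{Proj}_k$ be the Euclidean projection onto the convex set
$$\mathcal K_k=\{M\in\mathbb R^{d^2\times L}:\ |M|_1\le K^2d\sqrt{kL},\ \|M\|_F\le K^2\sqrt{dk}\}.$$
We have $|A|_1\le Kd$, $\|A\|_F\le K\sqrt d$ and $\|V^\top B\|_F\le K\sqrt k$. So $\Theta^*U\in\mathcal K_k$ whenever $U$ has $L$ orthonormal columns.

### 3.2 Estimation using overdispersion

**Algorithm 1.** *Input:* $X_1,\dots,X_T$ and the constants $K,\rho$.

1. Take the pairs $(X_{j\ell-1},X_{j\ell})$ two at a time, and form the triples $(Z_s,Y_s,O_s)$ of Section 2.3. Split them into $3\ell+2$ batches of a common size $S$, of order $T/\ell^2$.
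2. Let $\hat\Omega$ be the average of $O_s$ over the first batch.
3. For each $k=1,\dots,d$, let $V$ contain the top $k$ eigenvectors of $\hat\Omega$, and start from $\Theta=0$. For $r=1,\dots,\ell$:
   - For $i=1,2,3$, use batch $3r-2+i$ to compute
   $$G_i=\Theta+\frac1{\gamma S}\sum_s Z_s\otimes(Y_sV-\Theta[Z_s]).$$
   - Let $U$ contain the top $L$ eigenvectors of $\hat Q=(G_1^\top G_2+G_2^\top G_1)/2$.
   - Replace $\Theta$ by $\operatorname{Proj}_k(G_3U)\,U^\top$.

   With the final $\Theta$, let the candidate $\hat\Phi_k$ be the matrix of the map $\operatorname{vec}Z\mapsto\operatorname{vec}(\Theta[Z]V^\top)$.
4. Repeat steps 2 and 3 for the transposed series, and express these candidates in the original coordinates. Add the zero matrix as a candidate.
5. Return the candidate minimizing $\sum_s\|\operatorname{vec}Y_s-\hat\Phi\operatorname{vec}Z_s\|_2^2$ over the last batch.

**Remark 1.** Column covariances are used to estimate loadings in matrix factor models (Chen and Fan, 2023), and the Poisson diagonal correction appears in Liu, Dobriban and Singer (2018). Keeping $L>1$ directions to cope with poor conditioning follows Jain, Tewari and Kar (2014). The product of two independent batches plays the role of the diagonal correction in Montanari and Sun (2018).

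## 4 Theory

**Theorem 4.1.** *There is $c_0$ such that, for $d(\log d)^{c_0}\le T\le d^K$ and all $k_1,k_2$, Algorithm 1 runs in polynomial time and*
$$\operatorname{Risk}(\hat\Phi)\lesssim R=\min(k_1,d/\sqrt T)\,\min(k_2,d/\sqrt T).$$

For $k_2\le k_1$ the rate has three regimes.

| Length of the series | $R$ | Candidate attaining it |
|---|---|---|
| $T\le d^2/k_1^2$ | $k_1k_2$ | zero |
| $d^2/k_1^2\le T\le d^2/k_2^2$ | $k_2d/\sqrt T$ | $\hat\Phi_{k_2}$ |
| $T\ge d^2/k_2^2$ | $d^2/T$ | $\hat\Phi_d$ |

For example, let $k_1=d^{1/2}$, $k_2=1$ and $T=d^{3/2}$. Both $k_1k_2$ and $d^2/T$ equal $d^{1/2}$, and the parameter count suggests a risk of order one, whereas $R=d^{1/4}$.

The next result needs no conjecture. It concerns low-degree polynomials, a standard restricted model of efficient estimation (Schramm and Wein, 2022).

**Theorem 4.2.** *Fix $\tau\in(0,1)$. For all large $d$, all $d\le T\le d^K$ and all $k_1,k_2$, every estimator whose entries are polynomials of degree at most $d^{\tau/60}$ in the observed counts satisfies*
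$$\operatorname{Risk}(\hat\Phi)\ge d^{-\tau}R .$$

The proof uses a Poisson version of the cumulant bound of Schramm and Wein. Priors with many clusters were analysed by that method in Luo and Gao (2024) and Even, Giraud and Verzelen (2025). Here we must control the information in the lagged covariances and in the overdispersion together. The prior does this by giving each cluster more targets than sources.

For general algorithms we use the following conjecture (Zhang and Xia, 2018; Luo and Zhang, 2022). As usual in such reductions, algorithms may use real arithmetic and sample from standard distributions. They are also given the size parameters of the problem.

**Conjecture 4.1 (hypergraphic planted clique).** Fix $Q\ge3$ and $\epsilon\in(0,1/2)$. Under the null hypothesis, each $Q$-subset of $Qp$ vertices is independently a hyperedge with probability $1/2$. Under the alternative, a uniformly random set of $\lfloor p^{1/2-\epsilon}\rfloor$ vertices is in addition made a clique. For no sequence of randomized polynomial-time tests does the sum of the two error probabilities tend to zero along a subsequence of $p$.

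**Theorem 4.3.** *Assume Conjecture 4.1. Fix $\tau\in(0,1)$, and let $T,k_1,k_2$ depend on $d$, with $d\le T\le d^K$. Put $R_0=\min(k_1k_2,h,h^2)$. Every sequence of randomized polynomial-time estimators satisfies*
$$\operatorname{Risk}(\hat\Phi)\ge d^{-\tau}R_0$$
*for all large $d$. Moreover, no sequence of randomized polynomial-time tests distinguishes $\Phi=0$ from $\|\Phi\|_F^2\ge d^{-\tau}R_0$ with error probabilities vanishing uniformly over $\mathcal C(k_1,k_2)$.*

We have $R_0=R$ when $T\ge d^2$ or $k_1k_2\le h$. In general $R\le\min(k_1,k_2)R_0$, so the bound also matches Theorem 4.1 when one rank is $d^{o(1)}$. The testing statement limits every efficient rule for rank selection, since such a rule cannot reliably decide whether the transition matrix is zero.

For comparison, a routine median-of-means tournament (Lugosi and Mendelson, 2020) attains the parameter count.

**Proposition 4.1.** *There is $c_0$ such that, for $(k_1+k_2)d(\log d)^{c_0}\le T\le d^K$, an estimator based on exhaustive search has $\operatorname{Risk}(\hat\Phi)\lesssim(k_1+k_2)d/T$.*

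Combining this with Theorems 4.1 and 4.3 gives the size of the gap.

**Corollary 4.1.** *Assume Conjecture 4.1. Let the ranks be bounded and $T=\lceil d^\beta\rceil$, with $1<\beta<K$. The optimal exponent of $d$ in the risk of a polynomial-time estimator is $\min(0,2-\beta)$, while exhaustive search attains the exponent $1-\beta$.*

**Remark 2.** The results extend to $m\times n$ tables with $m/n$ bounded above and below. For the upper bounds, pad the table with independent Poisson(1) cells. For the lower bounds, use a square subtable.

## 5 Conclusion

Over the class $\mathcal C(k_1,k_2)$ and the stated range of $T$, the rate (1.1) is attained in polynomial time and cannot be improved polynomially by low-degree estimators. Under Conjecture 4.1, no polynomial-time estimator improves it polynomially in the ranges listed after Theorem 4.3.

The reduction does not reach $R$ when both ranks grow polynomially and $d^2/(k_1k_2)^2\ll T\ll d^2$. There the matching lower bound is proved only for low-degree estimators. The lower bounds concern worst-case risk, so the rank constraint may still help for particular coefficients, for example when a good initial value is available. Algorithm 1 does not force its output to be a nonnegative Kronecker product. Shorter series, very unequal dimensions and vanishing innovation means remain to be studied.

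## References

Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. *J. Time Ser. Anal.* 8.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. *J. Amer. Statist. Assoc.* 118.

Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. *J. Econometrics* 222.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1.

Cui, K., Guo, T. and Wang, S. (2025). Reduce-rank matrix integer-valued autoregressive model. arXiv:2509.03338.

Diakonikolas, I., Kane, D. M., Luo, Y. and Zhang, A. (2023). Statistical and computational limits for tensor-on-tensor association detection. *COLT*.

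Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint.

Fan, Z., Zhang, X. and Wang, D. (2026). A hybrid framework combining autoregression and common factors for matrix time series. arXiv:2503.05340.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Latour, A. (1997). The multivariate GINAR(p) process. *Adv. Appl. Probab.* 29.

Liu, L. T., Dobriban, E. and Singer, A. (2018). ePCA: high dimensional exponential family PCA. *Ann. Appl. Stat.* 12.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.

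Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52.

Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. *Ann. Statist.* 50.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.* 71.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Steutel, F. W. and van Harn, K. (1979). Discrete analogues of self-decomposability and stability. *Ann. Probab.* 7.

Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*. Kluwer.

Xiao, H., Han, Y., Chen, R. and Liu, C. (2022). Reduced rank autoregressive models for matrix time series. Preprint.

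Xu, N., Yang, K. and Zhu, F. (2025). Matrix-variate integer-valued autoregressive processes. arXiv:2509.07347.

Xu, Y., Sarkar, P., Khare, K. and Michailidis, G. (2026). High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

## A Appendix

### A.1 Proofs of Propositions 2.1 and 2.2

*Proposition 2.1(i).* A Poisson($\lambda$) variable $\xi$ satisfies $\mathbb E\xi^q=\lambda\mathbb E(\xi+1)^{q-1}$. By induction and Minkowski's inequality, $\|\xi\|_{L^q}\le\lambda+q$ for integers $q\ge1$.

Start the process from zero, and let $m_t$ be the vector of $L^q$ norms of its entries. Then, entrywise,
$$m_t\le\Phi m_{t-1}+(K+q)\mathbf 1 .$$
Since $\|\Phi^j\|_\infty\le K^2\rho^{2j}$, the entries of $m_t$ are at most $cq$. Monotone convergence in the branching representation gives the same bound for the stationary process. The bound on $\Lambda_t$ follows.

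*Proposition 2.1(ii).* The mean $\mu=\sum_j\Phi^j\operatorname{vec}C$ has entries in $[1/K,K^3/(1-\rho)]$. Iterating the model gives
$$X_t-\mathbb EX_t=\sum_{j\ge0}A^j\Delta_{t-j}(B^j)^\top, \tag{A.1}$$
with convergence in every $L^q$. The vectors $\operatorname{vec}\Delta_t$ are martingale differences with covariance $\operatorname{diag}\mu$. Hence $\Gamma=\sum_j\Phi^j\operatorname{diag}(\mu)(\Phi^j)^\top$, and both bounds follow.

*Proposition 2.1(iii).* In $(X_{t-1},X_t)$, keep only the families of immigrants who arrived after time $t-\ell$. The expected number of deleted events is at most
$$2\sum_{j\ge\ell-1}\mathbf 1^\top\Phi^j\operatorname{vec}C\le cd^2\rho^{2\ell}.$$
The truncated pairs at $t=\ell,2\ell,\dots$ are independent. The required distance is therefore at most $cTd^2\rho^{2\ell}$, which is negligible.

*Proposition 2.2.* By stationarity $Y$ and $Z$ have the same law. So (2.2) gives
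$$\mathbb EZ^\top Z=B\,\mathbb E(Z^\top A^\top AZ)B^\top+\mathbb E\,\Xi^\top\Xi .$$
The entries of $\Xi$ are uncorrelated, with variances given by $\mathbb EX_0$. Thus $\mathbb E\,\Xi^\top\Xi=\operatorname{diag}(\mathbb EX_0^\top\mathbf 1)$, which proves the identity. Finally, $\Gamma\succeq K^{-1}I$ gives $\mathbb E\|AZu\|_2^2\ge K^{-1}\|A\|_F^2\|u\|_2^2$ for every $u$. ∎

### A.2 Proof of Theorem 4.1

We need two lemmas. The first follows from Theorem A.1 of Chen, Gittens and Tropp (2012) by symmetrization and Hermitian dilation. The second is proved in Section A.6.

**Lemma A.1.** *Let $M_s$ be finitely many independent centred $n_1\times n_2$ random matrices, and put $v=\max(\|\sum\mathbb EM_sM_s^\top\|_2,\|\sum\mathbb EM_s^\top M_s\|_2)$. For $q\ge\max\{2,\log(n_1+n_2)\}$ and an absolute constant $c$,*
$$\Big\|\,\big\|\textstyle\sum_sM_s\big\|_2\Big\|_{L^q}\le c\sqrt{qv}+cq\,\big\|\max_s\|M_s\|_2\big\|_{L^q}.$$

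In particular, an average of $S$ i.i.d. matrices of polynomial size, each with norm $\prec b$, differs from its mean by $\prec b/\sqrt S$.

**Lemma A.2.** *We have $\|Z\|_2\prec\sqrt d$ and $\|\Xi\|_2\prec\sqrt d$. For fixed $\Theta$ and fixed $V$ with orthonormal columns,*
$$\|\Theta[Z]\|_F\prec\|\Theta\|_F,\qquad \langle\Theta,Z\otimes\Xi V\rangle\prec\|\Theta\|_F .$$

The algorithm performs polynomially many eigendecompositions and projections onto explicit convex sets, so it runs in polynomial time. All candidates have Frobenius norm at most $K^2d$, and $R\ge1/T$. By Proposition 2.1(iii) we may therefore treat the pairs as i.i.d. By the choice of $c_0$, the ratio $S/d$ exceeds any fixed power of $\log d$ that is needed below.

**Step 1: the loss from projecting onto $V$.** Since $\|O\|_2\prec d$, we have $\|\hat\Omega-\Omega\|_2\prec h$. Take $k=k_2$. As $\operatorname{rank}\Omega\le k_2$, every unit vector $u$ orthogonal to $V$ satisfies $u^\top\Omega u\le2\|\hat\Omega-\Omega\|_2$. Proposition 2.2 then gives $\|A\|_F^2\|(I-VV^\top)B\|_2^2\prec h$. Since $B$ has rank at most $k_2$,
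$$\|A\|_F^2\,\|(I-VV^\top)B\|_F^2\prec k_2h. \tag{A.2}$$
For $k=d$ the left side is zero.

**Step 2: the noise in one round.** Fix $k$, and condition on $V$ and the current iterate $\Theta$. Put $H=\Theta-\Theta^*$, so that $\|H\|_F\le2K^2\sqrt{dk}$.

The operator $\mathcal G(H)=\mathbb E(Z\otimes H[Z])$ is self-adjoint, and $\langle H,\mathcal G(H)\rangle=\mathbb E\|H[Z]\|_F^2$. By Proposition 2.1(ii) its spectrum lies in $[1/K,\gamma]$. Hence $H'=H-\mathcal G(H)/\gamma$ satisfies
$$\|H'\|_F\le(1-\delta)\|H\|_F. \tag{A.3}$$

By (3.1),
$$G_i=\bar G+N_i+W_i,\qquad \bar G=\Theta^*+H'.$$
Here $N_i$ is the centred batch average of $-Z\otimes H[Z]/\gamma$, and $W_i$ is the batch average of $Z\otimes\Xi V/\gamma$. Lemmas A.1 and A.2 give
$$\|N_i\|_2\prec\sqrt{d/S}\,\|H\|_F,\qquad \|W_i\|_2\prec h,\qquad |W_3U|_{\max}\prec S^{-1/2}. \tag{A.4}$$
The last bound uses the independence of $U$ and the third batch.

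Now let $M\in\mathbb R^{d^2\times dk}$ be fixed. The $dk\times dk$ matrix $M'=M^\top(Z\otimes\Xi V)$ has norm $\prec d\|M\|_2$. Lemma A.2 gives $\mathbb E(u^\top M'u')^2\lesssim\|M\|_2^2$ for all unit vectors $u,u'$. Summing over an orthonormal basis bounds both $\|\mathbb EM'M'^\top\|_2$ and $\|\mathbb EM'^\top M'\|_2$ by $\lesssim dk\|M\|_2^2$. Since $S\ge d$, Lemma A.1 yields
$$\|M^\top W_i\|_2\prec\|M\|_2\big(\sqrt{dk/S}+d/S\big)\le2\|M\|_2\sqrt{dk/S}. \tag{A.5}$$

**Step 3: the subspace $U$.** Let $\zeta\ge0$ be the smallest number such that
$$\tfrac12\bar G^\top\bar G-\zeta I\preceq\hat Q\preceq\tfrac32\bar G^\top\bar G+\zeta I. \tag{A.6}$$
Put $\varepsilon_k^2=h\min(k,h)$. We claim that
$$\zeta\prec(d/S)\|H\|_F^2+\varepsilon_k^2. \tag{A.7}$$

If $\|D_1\|_2,\|D_2\|_2\le\nu$ and $u$ is a unit vector, then
$$\big|\langle(\bar G+D_1)u,(\bar G+D_2)u\rangle-\|\bar Gu\|_2^2\big|\le2\nu\|\bar Gu\|_2+\nu^2\le\tfrac12\|\bar Gu\|_2^2+3\nu^2 .$$
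Taking $D_i=N_i+W_i$ proves (A.7) with $h^2$ in place of $\varepsilon_k^2$.

Alternatively, take $D_i=N_i$ and write
$$G_1^\top G_2=(\bar G+N_1)^\top(\bar G+N_2)+G_1^\top W_2+W_1^\top(\bar G+N_2).$$
By (A.4) and $h\le\sqrt d$, both $G_1$ and $\bar G+N_2$ have norm $\prec\sqrt{dk}$. The batches are independent, so (A.5) bounds the last two terms by $\prec dk/\sqrt S\lesssim kh$. This proves (A.7) with $kh$ in place of $\varepsilon_k^2$, and the claim follows.

Since $\Theta^*$ has rank at most one, the singular values satisfy $\sigma_{L+1}(\bar G)\le\sigma_L(H')\le\|H'\|_F/\sqrt L$. For a unit vector $u$ orthogonal to $U$, (A.6) gives
$$\tfrac12\|\bar Gu\|_2^2-\zeta\le\lambda_{L+1}(\hat Q)\le\tfrac3{2L}\|H'\|_F^2+\zeta .$$
Let $\Pi=I-UU^\top$. The Frobenius and spectral norms of $\Theta^*\Pi=\bar G\Pi-H'\Pi$ coincide, so
$$\|\Theta^*\Pi\|_F\le\|H'\Pi\|_F+\sqrt{3/L}\,\|H'\|_F+2\sqrt\zeta. \tag{A.8}$$

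**Step 4: the convex projection.** Put $M_0=\operatorname{Proj}_k(\Theta^*U+W_3U)-\Theta^*U$. Since $\Theta^*U\in\mathcal K_k$, we have $\|M_0\|_F^2\le\langle W_3U,M_0\rangle$. Therefore, by (A.4),
$$\|M_0\|_F^2\le\min\big\{L\|W_3\|_2^2,\ 2K^2d\sqrt{kL}\,|W_3U|_{\max}\big\}\prec\varepsilon_k^2 .$$
The projection is nonexpansive, so
$$\|\operatorname{Proj}_k(G_3U)-\Theta^*U\|_F\le\|H'U\|_F+\sqrt L\|N_3\|_2+\|M_0\|_F. \tag{A.9}$$

**Step 5: contraction.** Let $H^+$ be the error after the round. Then $\|H^+\|_F^2$ is the sum of the squares of the left sides of (A.8) and (A.9). Also $\|H'U\|_F^2+\|H'\Pi\|_F^2=\|H'\|_F^2$ and $\sqrt{3/L}\le\delta/2$. The triangle inequality in the plane and (A.3) give
$$\|H^+\|_F\le(1-\delta/2)\|H\|_F+2\sqrt\zeta+\sqrt L\|N_3\|_2+\|M_0\|_F .$$
Let $e_r$ be the root mean square of $\|H\|_F$ after round $r$. By (A.4), (A.7) and the size of $S/d$,
$$e_{r+1}\le(1-\delta/4)e_r+(\log d)^c\varepsilon_k .$$
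Hence $e_\ell\lesssim\varepsilon_k$. By orthogonality, the final iterate satisfies
$$\|\hat\Phi_k-\Phi\|_F^2=\|\Theta-\Theta^*\|_F^2+\|A\|_F^2\|(I-VV^\top)B\|_F^2 .$$

With (A.2), the mean squared errors of $\hat\Phi_{k_2}$ and $\hat\Phi_d$ are $\lesssim k_2h$ and $\lesssim h^2$. The transposed series supplies a candidate with error $\lesssim k_1h$, and the zero matrix has error at most $K^4k_1k_2$. Since $\min(k_1k_2,k_1h,k_2h,h^2)=R$, some candidate has mean squared error $\lesssim R$.

**Step 6: selection.** Condition on the candidates, and let $x$ be the Frobenius error of one of them. From its average criterion on the last batch, subtract the average of $\|\Xi_s\|_F^2$, which is common to all candidates. The result has mean in $[x^2/K,\gamma x^2]$. By Lemmas A.1 and A.2, it deviates from this mean by at most $\eta(x^2+x)$, simultaneously for all candidates, where $\eta\prec S^{-1/2}$.

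Outside an event of negligible probability, $\eta\le1/(4K)$. The adjusted criterion then lies between $x^2/(2K)-K\eta^2$ and $(\gamma+1)x^2+K\eta^2$. So the selected candidate has squared error at most $c(\min x^2+\eta^2)$. Since $\mathbb E\eta^2\lesssim1/T\le R$, the theorem follows. ∎

### A.3 Proof of Theorem 4.2

Write $\kappa$ for a joint cumulant. The next lemma is a Poisson analogue of the Gaussian bound of Schramm and Wein (2022). It is proved in Section A.7.

**Lemma A.3.** *Let $(\xi,\lambda_1,\dots,\lambda_n)$ be a bounded random vector with all $\lambda_i\ge1/2$. Given it, let the $y_i$ be independent Poisson($\lambda_i$) variables. Every polynomial $g$ of degree at most $D$ satisfies*
$$\{\mathbb E\,\xi g(y)\}^2\le\mathbb Eg(y)^2\sum_{j=0}^D\frac{2^j}{j!}\sum_{i_1,\dots,i_j}\kappa(\xi,\lambda_{i_1},\dots,\lambda_{i_j})^2 .$$

Put $\epsilon=\tau/3$ and $D=\lfloor d^{\epsilon/20}\rfloor$.

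**Step 1: the prior.** Let $\nu=1$ refer to rows and $\nu=2$ to columns. Put
$$f_\nu=\max\{1,\lfloor\min(k_\nu,h)\rfloor\}\le\sqrt d .$$
For each $\nu$, take $\lfloor d/2\rfloor$ source indices and as many target indices, and label them independently. A target receives each of the labels $1,\dots,f_\nu$ with probability $d^{-1/2}$. A source receives each with probability $d^{-1/2}/f_\nu$. With the remaining probability an index has no label.

Let $P_\nu(i,i')=1$ if $i$ is a target and $i'$ a source with the same label, and let it be zero otherwise. Then $\operatorname{rank}P_\nu\le f_\nu\le k_\nu$. Set
$$\Phi=\alpha P_2\otimes P_1,\qquad \alpha=d^{-\epsilon}\alpha_0,\qquad \alpha_0=\sqrt R/d .$$

Let $\mathcal A$ be the event that every label has at most $d^{1/2+\epsilon/3}$ targets and at most $d^{1/2+\epsilon/3}/f_\nu$ sources. Chernoff's bound gives $\mathbb P(\mathcal A^c)\le4d\exp(-d^{\epsilon/3})$.

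On $\mathcal A$, the row sums and the spectral norm of $P_\nu$ are at most $n_\nu=d^{1/2+\epsilon/3}/\sqrt{f_\nu}$, and $\alpha n_1n_2\le2d^{-\epsilon/3}$. Dividing $\alpha$ suitably between the two factors therefore gives a one-way model in $\mathcal C(k_1,k_2)$. Our prior is this law conditioned on $\mathcal A$.

Fix a target cell $a_0$ and a source cell $b_0$, and let $\xi=\Phi_{a_0b_0}$. Before conditioning, $\xi$ equals $\alpha$ with probability $d^{-2}$ and is zero otherwise.

**Step 2: reduction to cumulants.** Let $z_{tb}$ be the count in source cell $b$ at time $t-1$, minus one. These variables are i.i.d. and independent of $\Phi$. By (2.1), target cell $a$ has mean $1+\sum_b\Phi_{ab}z_{tb}$ at time $t$.

Apply Lemma A.3 conditionally on all counts outside the target cells, and then apply the Cauchy–Schwarz inequality. Every polynomial $g$ of degree at most $D$ in the data satisfies $(\mathbb E\xi g)^2\le\Sigma\,\mathbb Eg^2$, and hence
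$$\mathbb E(g-\xi)^2\ge\mathbb E\xi^2-\Sigma,\qquad \Sigma=\sum_{j=0}^D\frac{2^j}{j!}\Sigma_j. \tag{A.10}$$
Here
$$\Sigma_j=\sum_{\mathbf t,\mathbf a,\mathbf b,\mathbf b'}\kappa(\mathbf a,\mathbf b)\,\kappa(\mathbf a,\mathbf b')\ \mathbb E\prod_{i=1}^jz_{t_ib_i}z_{t_ib_i'}, \tag{A.11}$$
where the sum runs over $j$-tuples of times, target cells and source cells, and
$$\kappa(\mathbf a,\mathbf b)=\kappa(\Phi_{a_0b_0},\Phi_{a_1b_1},\dots,\Phi_{a_jb_j}).$$

The entries of $\Phi$ lie in $[0,1]$, so dropping the conditioning on $\mathcal A$ changes each joint moment by at most $\mathbb P(\mathcal A^c)$. The sum (A.11) has at most $(Td^6)^j$ terms, and the expectation in each is at most $(2j)^{2j}$ in absolute value. By the moment–cumulant formula, $\Sigma$ changes by at most $\exp(cD\log d-d^{\epsilon/3})$, which is negligible. From now on the labels are independent. In particular, $\Sigma_0=\alpha^2d^{-4}$.

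**Step 3: one cumulant.** The pairs $(a_i,b_i)$, $0\le i\le j$, define a bipartite graph $\mathsf G_1$ on row indices and a bipartite graph $\mathsf G_2$ on column indices. We call $(a_0,b_0)$ the *root*.

For a graph $\mathsf G$, let $v(\mathsf G)$, $s(\mathsf G)$ and $m(\mathsf G)$ count its vertices, source vertices and components. All its edges are present in $P_\nu$ exactly when the vertices of each component share a label. This has probability
$$\pi_\nu(\mathsf G)=d^{-v(\mathsf G)/2}f_\nu^{\,m(\mathsf G)-s(\mathsf G)} .$$
Identifying two sources, or two targets, multiplies $\pi_\nu$ by at least $\sqrt d/f_\nu\ge1$. Thus every product of moments in the moment–cumulant formula is at most the full joint moment, and
$$|\kappa(\mathbf a,\mathbf b)|\le(j+1)^{2(j+1)}\alpha^{j+1}\pi_1(\mathsf G_1)\pi_2(\mathsf G_2). \tag{A.12}$$
By independence, the cumulant vanishes unless the $j+1$ pairs are connected under the relation of sharing a row or column index.

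**Step 4: counting.** Fix $j\ge1$ and a nonzero term of (A.11). We call $(\mathbf a,\mathbf b)$ and $(\mathbf a,\mathbf b')$ its two *copies*. Divide its $2j$ factors $z_{t_ib_i}$ and $z_{t_ib_i'}$ into *groups* of identical variables. Each group has at least two members, since the variables are centred. A group is *mixed* if it meets both copies, and *pure* otherwise. A row or column index is *exclusive* if it occurs in only one copy. Target indices and root indices are never exclusive.

Classify the terms by the pattern of equalities among their $j$ times, their $6j$ indices and the root indices. There are at most $(2j+1)^{7j}$ patterns. A pattern with $n$ distinct times and $n'$ distinct non-root indices contains at most $T^nd^{n'}$ terms.

Multiply the bounds (A.12) for the two copies. The four root indices give $d^{-4}$. A non-root index common to both copies gives $d^{-1}$, which cancels its factor in $d^{n'}$. An exclusive index gives $d^{-1/2}$, which leaves $\sqrt d$. So the pattern contributes at most
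$$(2j+1)^{10j}\ \alpha^2d^{-4}\ \alpha^{2j}T^n\,\omega\omega'. \tag{A.13}$$
Here
$$\omega=d^{\,e/2}\prod_{\nu=1}^2f_\nu^{\,m(\mathsf G_\nu)-s(\mathsf G_\nu)},$$
where $e$ counts the exclusive indices of the first copy, and $\omega'$ is defined in the same way for the second.

Put $f=\min(f_1,f_2)$. We claim that $\omega\le(d/f)^u$, where $u$ is the number of pure groups in the first copy.

The pairs of this copy that belong to one group share their source cell. They therefore form a star in each $\mathsf G_\nu$, centred at a source index. Start from the root, for which $\omega=1$, and add the groups one at a time. By connectedness we can order them so that each shares an index with what precedes it.

Adding a star never increases $m-s$. Indeed, a new centre raises $s$ by one and $m$ by at most one, while an old centre raises neither. A mixed group adds no exclusive index, so it does not increase $\omega$.

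A pure group multiplies $\omega$ by at most $\sqrt d$ for each $\nu$. Consider a value of $\nu$ for which it shares an index with what precedes it. If its centre is old, the factor is at most $1\le\sqrt d/f_\nu$. If its centre is new and a leaf is old, then $m-s$ decreases, and the factor is again at most $\sqrt d/f_\nu$. The total factor is thus at most $d/f$, which proves the claim. The same argument applies to $\omega'$.

Since $\alpha_0\le1$ and each group has at least two members, $\alpha_0^{2j}\omega\omega'$ is bounded by a product over the groups. A mixed group contributes
$$\alpha_0^2=R/d^2\le1/T .$$
As $\min(k_\nu,h)\le2f_\nu$, a pure group contributes
$$\alpha_0^2d/f=R/(df)\le2h/d=2/\sqrt T .$$
Each of the $n$ times occurs in both copies, so it carries a mixed group or at least two pure groups. There are at most $j$ groups. It follows that $\alpha_0^{2j}T^n\omega\omega'\le2^j$.

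**Step 5: conclusion.** Summing (A.13) over the patterns gives
$$\frac{2^j}{j!}\Sigma_j\le\alpha^2d^{-4}\big\{(2D+1)^{19}d^{-2\epsilon}\big\}^j,\qquad 1\le j\le D.$$
The quantity in braces tends to zero, so $\Sigma\le2\alpha^2d^{-4}$. By (A.10), the Bayes error for the entry $\xi$ is at least $\alpha^2d^{-2}/2$.

There are $\lfloor d/2\rfloor^4$ such entries. For large $d$, the Bayes risk is therefore at least $d^{-2\epsilon}R/40\ge d^{-\tau}R$. The prior is supported on $\mathcal C(k_1,k_2)$, so the same bound holds for the worst-case risk. ∎

### A.4 Proof of Theorem 4.3

We turn a hypergraph into a trajectory of a one-way model. Step 2 follows Ma and Wu (2015). Step 4 is an elementary reduction from a Gaussian source, a subject developed in Lou, Bresler and Pananjady (2025).

**Step 1: parameters.** If $h<1$, put $f_1=f_2=1$. Otherwise put
$$f_1=\lfloor\min(k_1,h)\rfloor,\qquad f_2=\lfloor\min(k_2,h/f_1)\rfloor .$$
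Let $F=f_1f_2$ and $\bar n=\max(FT,d^2/F)$. For $h\ge1$ we have $\min(k_1k_2,h)/4\le F\le h$. So in both cases
$$d^2/\bar n=\min(h^2/F,F)\ge R_0/4 .$$

Put $\epsilon=\tau/10$ and $p=\lceil d^\epsilon\rceil$. Let $p_\nu=p^{q_\nu}$ be the largest power of $p$ not exceeding $d/(2f_\nu)$. Since $f_\nu\le\sqrt d$, we have $1\le q_\nu\le1/\epsilon$. Also
$$d^2/(4Fp^2)\le p_1p_2\le\bar n .$$

Take an instance of Conjecture 4.1 with $Q=2q_1+2q_2$ and clique size $w=\lfloor p^{1/2-\epsilon}\rfloor$. Split its vertices into $Q$ parts of size $p$. Merge the parts into four blocks of $q_1,q_2,q_1,q_2$ parts. The hyperedges meeting every part then form a $p_1p_2\times p_1p_2$ matrix of bits.

Given the clique, these bits equal one on the support of $P=P_2\otimes P_1$, and are independent fair bits elsewhere. Here $P_\nu$ is a $p_\nu\times p_\nu$ zero–one matrix of rank at most one, with at most $\sqrt{p_\nu}$ nonzero rows and columns. Under the null hypothesis, $P=0$.

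Under the alternative, each part contains at least $w/(2Q)$ clique vertices with probability tending to one. Since $p^Q=(p_1p_2)^2$, we then have
$$\|P\|_F^2\ge(4Q)^{-Q}(p_1p_2)^{1-2\epsilon}. \tag{A.14}$$

**Step 2: from bits to Gaussian variables.** Let $\phi$ be the standard normal density. Replace each one by an $N(1/\ell,1)$ variable. Replace each zero by a variable with density proportional to $\{2\phi(u)-\phi(u-1/\ell)\}_+$, sampled by rejection from $\phi$.

The expression in braces is nonnegative for $u\le\ell\log2$, so its negative part has negligible mass. A fair bit thus becomes standard normal up to negligible error. Up to negligible total variation we obtain
$$G=P/\ell+W,$$
where $W$ has i.i.d. standard normal entries.

**Step 3: introducing the lagged counts.** Draw vectors $x_1,\dots,x_{FT}$ of length $p_1p_2$ with i.i.d. Poisson(1) entries. Let $\mathcal Z$ have the columns $x_s-\mathbf 1$, each repeated $\ell$ times. Lemma A.1 gives $\|\mathcal Z\|_2\prec\sqrt{\bar n}$. So, with probability tending to one,
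$$\|\mathcal Z\|_2\le\sigma:=d^\epsilon\sqrt{\bar n},\qquad |\mathcal Z|_{\max}\le\ell .$$
On this event, draw an independent standard Gaussian matrix $W'$ and form
$$G\mathcal Z/\sigma+W'(I-\mathcal Z^\top\mathcal Z/\sigma^2)^{1/2}.$$
Given $P$ and $\mathcal Z$, its entries are independent normal variables of variance one. For each pair $(s,i)$ it supplies $\ell$ variables with the common mean
$$\eta_{si}=\{P(x_s-\mathbf 1)\}_i/(\ell\sigma).$$
The row sums of $P$ are at most $\sqrt{p_1p_2}\le\sigma$, so $|\eta_{si}|\le1$.

**Step 4: from Gaussian variables to counts.** Replace each such variable $g$ by a coin with success probability $1/2+g/(2\ell)$, truncated to $[0,1]$. Averaged over $g$, the success probability is $1/2+\eta_{si}/(2\ell)$ up to negligible error.

Draw an independent Poisson(2) number of these coins, capped at $\ell$, and let $y_{si}$ count the successes. The cap matters with negligible probability. By Poisson thinning, and up to negligible total variation, the $y_{si}$ are conditionally independent Poisson variables with means
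$$1+\alpha\{P(x_s-\mathbf 1)\}_i,\qquad \alpha=1/(\ell^2\sigma). \tag{A.15}$$

**Step 5: assembling the trajectory.** Choose $f_1p_1$ source rows and as many target rows. Choose $f_2p_2$ source columns and as many target columns. Let the nonzero blocks of $A$ and $B$ be $\alpha_1I_{f_1}\otimes P_1$ and $\alpha_2I_{f_2}\otimes P_2$, where
$$\alpha_\nu=(\alpha\sqrt{p_1p_2})^{1/2}/\sqrt{p_\nu}.$$
Then $\alpha_1\alpha_2=\alpha$. The ranks are at most $f_1$ and $f_2$, and all row sums and spectral norms are at most $1/\ell$. This defines a one-way model in $\mathcal C(k_1,k_2)$.

Its source and target cells split into $F$ matched pairs of blocks, and these positions do not depend on $P$. Assign one index $s$ to each pair of blocks and each time $t\le T$. Put $x_s$ in the source block at time $t-1$, and $y_s$ in the target block at time $t$. Discard time zero, and fill all remaining cells with independent Poisson(1) variables.

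By (2.1) and (A.15), the result is within $o(1)$ in total variation of a stationary trajectory of this model, uniformly in the clique. The construction takes time polynomial in $p$.

**Step 6: the contradiction.** Under the null hypothesis, $\Phi=0$. Under the alternative, (A.14) gives, with probability tending to one,
$$\|\Phi\|_F^2=F\alpha^2\|P\|_F^2\ \ge\ \frac{(4Q)^{-Q}d^{-4\epsilon}}{4p^2\ell^4d^{2\epsilon}}\cdot\frac{d^2}{\bar n}\ \ge\ d^{-9\epsilon}R_0 .$$

Suppose that a polynomial-time estimator has risk below $d^{-10\epsilon}R_0$ for infinitely many $d$. Pass to a subsequence on which $Q$ is constant and $p$ is strictly increasing. Reject the null hypothesis when $\|\hat\Phi\|_F^2>d^{-9\epsilon}R_0/4$. By Markov's inequality, both error probabilities tend to zero. This contradicts Conjecture 4.1.

A test as in the second assertion of the theorem, applied to the same trajectory, gives the same contradiction. ∎

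### A.5 Proof of Proposition 4.1

Cover the bounded matrices of ranks at most $k_1$ and $k_2$ by discretizing their factors. This gives a $1/T$-net $\mathcal N$ of the possible transition matrices in Frobenius norm, with
$$\log|\mathcal N|\le c(k_1+k_2)d\log d .$$
Split the differences $(Z_s,Y_s)$ into $J=(k_1+k_2)d\ell$ groups of a common size $n$, of order $T/(J\ell)$. As before, we may treat them as i.i.d.

Say that $\Psi$ *beats* $\Psi'$ if it has the smaller residual sum of squares in more than half of the groups. Choose $\hat\Phi\in\mathcal N$ to minimize the largest distance to a point of $\mathcal N$ that it does not beat.

Let $\Phi_0\in\mathcal N$ be within $1/T$ of $\Phi$. For $\Psi\in\mathcal N$, put $x=\|\Psi-\Phi_0\|_F$. For one observation, consider the squared residual of $\Psi$ minus that of $\Phi_0$. Its mean is at least $x^2/K-2\gamma x/T$, and it is $\prec x^2+x$ by Lemma A.2.

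By Chebyshev's inequality there is a constant $c$ with the following property. If $n\ge\ell^c$ and $x^2>r^2:=\ell^c/n$, then each group prefers $\Phi_0$ with probability at least $3/4$. By Hoeffding's inequality, $\Phi_0$ beats all such $\Psi$, except with probability at most $|\mathcal N|e^{-J/8}$, which is negligible.

On this event, $\hat\Phi$ also beats every point at distance greater than $r$ from it. Two points cannot beat each other, so $\|\hat\Phi-\Phi_0\|_F\le r$. Finally, $r^2\lesssim(k_1+k_2)d/T$. ∎

### A.6 Proof of Lemma A.2

Given the past, the entries of $\Delta_t$ are independent and centred. Their variances are at most $|\Lambda_t|_{\max}$, and their $L^q$ norms are at most $2(|\Lambda_t|_{\max}+q)$ for integers $q$.

Apply Lemma A.1 conditionally to $\Delta_t=\sum_{i,j}(\Delta_t)_{ij}e_ie_j^\top$ and to $\langle M,\Delta_t\rangle$, where $M$ is determined by the past. The conditional $L^q$ norms of $\|\Delta_t\|_2$ and $\langle M,\Delta_t\rangle$ are at most
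$$(q\log d)^c(1+|\Lambda_t|_{\max})\sqrt d\qquad\text{and}\qquad(q\log d)^c(1+|\Lambda_t|_{\max})\|M\|_F. \tag{A.16}$$

Proposition 2.1(i) now gives $\|\Xi\|_2\prec\sqrt d$. Summing the geometric series (A.1) gives $\|Z\|_2\prec\sqrt d$, and $\langle M,Z\rangle\prec\|M\|_F$ for fixed $M$.

The entries of $\Theta[Z]$ are linear forms in $Z$ whose coefficients partition the entries of $\Theta$. Minkowski's inequality in $L^{q/2}$ therefore gives $\|\Theta[Z]\|_F\prec\|\Theta\|_F$.

Finally, $\langle\Theta,Z\otimes\Xi V\rangle=\langle\Theta[Z]V^\top,\Xi\rangle$. Apply (A.16) given $X_0$ and $X_0'$, with $M=\Theta[Z]V^\top$, and use the preceding bound. ∎

### A.7 Proof of Lemma A.3

Let $\psi(u)$ be the expectation of $g$ under independent Poisson($u_i$) variables. It is a polynomial of degree at most $D$. Differentiating $\psi$ in $u_i$ corresponds to replacing $g$ by its forward difference $\nabla_ig(y)=g(y+e_i)-g(y)$.

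The definition of cumulants gives the power series identity
$$\mathbb E\,\xi e^{s^\top\lambda}=\mathbb Ee^{s^\top\lambda}\sum_{j\ge0}\frac1{j!}\sum_{i_1,\dots,i_j}\kappa(\xi,\lambda_{i_1},\dots,\lambda_{i_j})\,s_{i_1}\cdots s_{i_j}.$$
Comparing coefficients, and applying the result to the polynomial $\psi$, we obtain
$$\mathbb E\,\xi g(y)=\mathbb E\,\xi\psi(\lambda)=\sum_{j=0}^D\frac1{j!}\sum_{i_1,\dots,i_j}\kappa(\xi,\lambda_{i_1},\dots,\lambda_{i_j})\ \mathbb E\nabla_{i_1}\cdots\nabla_{i_j}g(y). \tag{A.17}$$

Since $\lambda_i\ge1/2$, we can write $y=y^0+y^1$, where $y^0$ has i.i.d. Poisson(1/2) entries and is independent of $y^1$. Put $\bar g(y^0)=\mathbb E\{g(y)\mid y^0\}$. Jensen's inequality and Parseval's identity for Charlier polynomials give
$$\mathbb Eg(y)^2\ge\mathbb E\bar g(y^0)^2=\sum_{j=0}^D\frac{2^{-j}}{j!}\sum_{i_1,\dots,i_j}\{\mathbb E\nabla_{i_1}\cdots\nabla_{i_j}g(y)\}^2 .$$
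The Cauchy–Schwarz inequality applied to (A.17) completes the proof. ∎
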